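# Association analysis of copy number variation without common boundaries: a sharp identifiability threshold and a rate-optimal test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture-based association tests for copy number variation tolerate batch effects, but their theory assumes that no sample changes state inside a bin. We ask what can be learned when every sample has its own boundaries. The hidden profile has an arbitrary law, restricted only by a minimum segment length $p$. Each probe has an unknown intensity distribution in each of the $K$ states, restricted only by a window for its mean. We prove that if $p\ge 2K-1$, the law of the data determines the law of the profile up to moving each boundary by at most two probes. Both numbers are sharp, and $2K-1$ is already needed when all samples share known boundaries. No Markov property, stationarity or parametric shape is used. For probes that separate $\kappa$ states at a time, we prove a Lipschitz bound under Kruskal's condition $p(\kappa-1)\ge 2K-1$, provided a fraction $\beta$ of the carriers of each state have no boundary nearby. This gives a genome-wide test that is valid under all such batch effects. With $T$ probes and $N$ samples per group, it detects frequency differences of order $\beta^{-1}\sqrt{\log T/N}$, and in the mean-window model this order is optimal.

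## 1. Introduction

Copy number variation (CNV) is associated with many diseases, and case-control studies look for these associations by comparing copy number frequencies along the genome. The frequencies are not observed. They are inferred from probe intensities whose distributions vary between probes and between batches, and such variation can create false associations [3].

Methods that pool samples usually let the carriers of a variant share its boundaries [8, 16]. Wang, Wang, Wu and Xi [15] set out to avoid this assumption. They cut the chromosome into bins, fit separate five-component Gaussian mixtures to cases and controls with the means tied to fixed anchors, compare only the mixing proportions, and merge compatible bins. Their guarantees require each sample to keep one state throughout a bin, and they observe that merging deteriorates in large cohorts. Where boundaries vary in the population, every gap between probes will eventually be somebody's boundary. The only valid bins are then single probes, and a single probe identifies a mixture only through the assumed shape of its components. With unaligned boundaries and unknown shapes, can a frequency difference be told apart from a batch effect at all? If so, how long must the segments be?

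The relevant identifiability results are of two types. In the first, a known group of variables shares one hidden state. With $K$ states, $2K-1$ variables that separate the states suffice, and fewer do not [12, 13]. If any $\kappa$ of the component distributions are linearly independent, $p$ variables suffice when $p(\kappa-1)\ge2K-1$ [2, 9, 11], and this bound is sharp [14]. Gu [6] allows arbitrary dependence between several binary hidden states, but the grouping of the variables is the same for all samples. Results of the second type let the state change anywhere. They assume a hidden Markov chain [1, 2, 4], or components that are translates of one noise distribution [5]. These assumptions are restrictive for a stratified population measured with heterogeneous probes.

In this paper we show that a minimum segment length can replace both common boundaries and the Markov property, with no increase in the threshold. For five states, segments of nine probes suffice, whatever the joint law of their positions. The remaining ambiguity is confined to two probes on each side of a boundary. We also give a stability bound, a genome-wide test and a matching lower bound. Unlike the results above, ours use the assumption of [15] that each state's mean lies near a known anchor. This is what gives a state the same meaning at all probes and in both groups.

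## 2. Methods

### 2.1. Model formulation

There are $T$ probes and $K\ge2$ states. Intervals of probes are intervals of integers. A *profile* is a word $z\in\{1,\dots,K\}^T$. Its *segments* are the maximal intervals on which it is constant, its *boundaries* are the indices $b$ with $z_{b-1}\ne z_b$, and its *pattern* is the ordered list of the states of its segments. Let $\mathcal Z_p$ be the set of profiles whose segments, including the first and last, all have length at least $p$.

Each sample has a hidden profile $Z$ with an arbitrary law $\pi$ on $\mathcal Z_p$. Given $Z$, the intensities $X_1,\dots,X_T$ are independent and $X_t\sim F_{t,Z_t}$. We fix anchors $\tau_1<\dots<\tau_K$ and a number $0<\zeta<\min_k(\tau_{k+1}-\tau_k)/2$, and assume only that the mean $\mu_{tk}$ of $F_{tk}$ satisfies

$$|\mu_{tk}-\tau_k|\le\zeta. \tag{1}$$

This is the location condition of [15, Theorem 2.7], without normality. Write $\theta=(\pi,F)$ and $\alpha_{tk}=\pi(Z_t=k)$. Cases and controls have unrelated parameters $\theta^d$ and $\theta^c$. The hypotheses are

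$$H_0^t:\ \alpha^d_{tk}=\alpha^c_{tk}\quad\text{for all }k.$$

A probe $t$ is *interior* to a profile if no boundary $b$ satisfies $b-2\le t\le b+1$. Equivalently, all probes within distance two of $t$ have the same state. State $k$ *passes through* $t$ if, with positive probability, $Z_t=k$ and $t$ is interior to $Z$. A probe is *regular* if every state with $\alpha_{tk}>0$ passes through it. Most samples may still have a boundary at a regular probe.

Our counterexamples use *binary* intensities. These take only the values $\tau_1-\zeta-1$ and $\tau_K+\zeta+1$, so they are determined by their means.

### 2.2. What the data determine

Kruskal's theorem does not apply directly. A window of $p$ probes can display $K+K(K-1)(p-1)$ different words, which is 165 for $K=5$ and $p=9$. At each probe, many of these words have the same intensity distribution.

Consider two parameters $\theta,\theta'$. By (1),

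$$\max(\mu_{sk},\mu'_{sk})<\min(\mu_{sl},\mu'_{sl})\qquad\text{for all }s\text{ and all }k<l. \tag{2}$$

Put $v_{sk}=(1,\mu_{sk})$. For a finite nonnegative measure $\nu$ on words indexed by an interval $I$, and for a state $l$, define

$$M(\nu)=\sum_z\nu(z)\bigotimes_{s\in I}v_{s,z_s},\qquad l^I=\bigotimes_{s\in I}v_{sl}.$$

Define $v'_{sk}$, $M'$ and $l'^I$ in the same way from $\mu'$. Since $M(\pi)=E\bigotimes_s(1,X_s)$, two parameters that give the same law to $X$ satisfy $M(\pi)=M'(\pi')$.

We need two lemmas, both valid under (2). The first is the familiar device of eliminating one component per variable, as in [12, 14]. The second uses the order of the states.

**Lemma 2.1.** *Let $L$ be a set of states. If the set $\{l^I,l'^I:l\in L\}$ has at most $|I|+1$ distinct elements, then they are linearly independent.*

**Lemma 2.2.** *Let $|I|=K-1$ and fix a state $k$. Let $\lambda$ be a nonzero nonnegative measure on the words that consist of $i\ge1$ letters $k$ followed by $K-1-i\ge0$ copies of one other letter. Then $M(\lambda)\notin\operatorname{span}\{l^I:l\ne k\}$.*

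Our main result places no condition on $\pi$ or $\pi'$ beyond the segment length.

**Theorem 2.3.** *Let $p\ge2K-1$, and suppose that $\theta$ and $\theta'$ give the same law to $X$. Then $Z\sim\pi$ and $Z'\sim\pi'$ can be coupled so that, almost surely:*

*(a) $Z$ and $Z'$ have the same pattern, and their corresponding boundaries differ by at most $2$;*

*(b) $Z_t=Z'_t$ at every probe that is regular for $\pi$.*

*Moreover:*

*(c) $F_{tk}=F'_{tk}$ whenever $k$ passes through $t$ under $\pi$.*

In particular, the law of the number of deletions or duplications per sample is always identified. So is the joint law of the states at all regular probes. Section 3 shows that the number $2$ cannot be reduced, however large $p$ is. The classical moment construction [13] shows that $2K-1$ cannot be reduced either.

**Proposition 2.4.** *Let $p\le2K-2$, and let $T$ be a multiple of $2K-2$. There are two parameters that give the same law to $X$, under which every constant profile has positive probability, and for which $\alpha_t\ne\alpha'_t$ at every probe.*

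### 2.3. Stability and more informative probes

For testing we need a local, quantitative statement. We prove it in a setting that allows a probe to reveal more than a mean.

Let $2\le\kappa\le K$, and let $\psi:\mathbb R\to\mathbb R^\kappa$ be a feature map whose first coordinate is $1$. Let $A_1,\dots,A_K\subset\{1\}\times\mathbb R^{\kappa-1}$ be compact sets such that any $\kappa$ vectors taken from distinct sets are linearly independent. In place of (1), assume

$$v_{tk}:=\int\psi\,dF_{tk}\in A_k. \tag{3}$$

Condition (1) is the case $\kappa=2$, $\psi(x)=(1,x)$. For a second example, partition the line into calling intervals $E_1,\dots,E_K$ and assume $F_{tk}(E_k)\ge\frac12+\eta$ for a fixed $\eta>0$. By diagonal dominance, this is a case of (3) with $\kappa=K$ and $\psi=(1,\mathbf 1_{E_2},\dots,\mathbf 1_{E_K})$.

For $4p<t\le T-4p$ and $|s-t|\le p$, put

$$m_t(\theta)=E_\theta\bigotimes_{|u-t|\le4p}\psi(X_u),\qquad \rho_{sk}=\pi\big(Z_u=k\text{ whenever }|u-s|\le2p\big).$$

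For $0<\beta\le1$, call $\theta$ *$\beta$-persistent at $t$* if $\rho_{sk}\ge\beta\alpha_{sk}$ for all $k$ and all $|s-t|\le p$. This condition is relative, so it permits rare and absent states.

**Theorem 2.5.** *Assume (3) and $p(\kappa-1)\ge2K-1$. There is a constant $C$, depending only on $K$, $p$ and the sets $A_k$, such that if $\theta$ is $\beta$-persistent at $t$, then every parameter $\theta'$ satisfies*

$$\|\alpha_t-\alpha'_t\|_\infty\le \frac C\beta\,\|m_t(\theta)-m_t(\theta')\|_\infty .$$

In the second example, a minimum length of three therefore suffices for every $K$. The inequality $p(\kappa-1)\ge2K-1$ cannot be weakened in general (Section 5.6).

### 2.4. A genome-wide test

Suppose that $\int\|\psi\|^2dF_{tk}\le B$ in both groups, where $B$ is known. Let $N$ be the smaller sample size and $\gamma\in(0,1)$ the desired error level. Set

$$n_0=\lceil8\log(2\kappa^{8p+1}T/\gamma)\rceil,\qquad \varepsilon=\sqrt{8B^{8p+1}n_0/N}.$$

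If $N<n_0$, reject nothing. Otherwise, take $n_0$ disjoint blocks of $\lfloor N/n_0\rfloor$ cases, and estimate each entry of $m_t(\theta^d)$ by the median of its block means (see [10]). Call the estimate $\hat m_t^d$, and put

$$\mathcal C_t^d=\{\alpha_t(\theta):\|m_t(\theta)-\hat m_t^d\|_\infty\le\varepsilon\}.$$

Both $\alpha_t$ and $m_t$ depend on $\theta$ only through $(\pi,v)$, and we let this pair range over the compact set defined by (3). Define $\mathcal C_t^c$ in the same way from the controls. For $4p<t\le T-4p$, reject $H_0^t$ when $\mathcal C_t^d\cap\mathcal C_t^c=\emptyset$.

**Theorem 2.6.** *Assume (3) and $p(\kappa-1)\ge2K-1$. For every $\theta^d,\theta^c$, the following hold together with probability at least $1-\gamma$:*

*(a) no true hypothesis $H_0^t$ is rejected;*

*(b) $H_0^t$ is rejected at every $t$ where both groups are $\beta$-persistent and*

$$\|\alpha_t^d-\alpha_t^c\|_\infty>\frac {C'}\beta\sqrt{\frac{\log(T/\gamma)}N}.$$

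*The constant $C'$ depends only on $K,p,B$ and the sets $A_k$.*

The test does not use $\beta$, and its validity does not require persistence. Projecting the two sets onto the deletion or duplication coordinates gives tests of the deletion-only and duplication-only hypotheses of [15].

In model (1), the dependence on $\beta$, $T$ and $N$ is optimal.

**Theorem 2.7.** *In model (1), let $0<\beta\le1/4$ and $T\ge16p+4$. Consider any procedure whose family-wise error rate is at most $\gamma$ whenever the intensities are binary. There are parameters $\theta^d,\theta^c$ with binary intensities, and a probe $t$ at which both are $\beta$-persistent, such that*

$$\|\alpha_t^d-\alpha_t^c\|_\infty\ge c\min\Big\{1,\frac1\beta\sqrt{\frac{\log T}N}\Big\}$$

*and $H_0^t$ is rejected with probability at most $\gamma+CT^{-1/4}$. The constants $c,C>0$ depend only on $p$, $\zeta$ and the anchors.*

## 3. Example

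The following example places the two-variable ambiguity of Hall and Zhou [7] at a boundary.

Fix a probe $a$ with $p<a<T-p$. Every sample starts in state 1 and switches once, to state 2. The boundary is at $a$ with probability $\frac12+x$ and at $a+2$ with probability $\frac12-x$. Put $\Delta=\tau_2-\tau_1$ and assume $|x|\le x_0:=\min\{1/4,\zeta/\Delta\}$. Use binary intensities, with means $\tau_k-x\Delta$ at probes $a$ and $a+1$ and means $\tau_k$ elsewhere. Call this parameter $\theta_x$.

All other probes have nonrandom states, so their intensities are independent of $(X_a,X_{a+1})$ and do not depend on $x$. The law of that binary pair is determined by

$$EX_a=EX_{a+1}=\tau_1+\Delta/2,\qquad \operatorname{Cov}(X_a,X_{a+1})=(1/4-x^2)\Delta^2.$$

Hence $\theta_x$ and $\theta_{-x}$ give the same law to $X$.

For $x\ne0$, every coupling of the two profiles moves the boundary by two probes with positive probability. Also, $F_{a1}$ differs between the two parameters, although $Z_{a-1}=Z_a=Z_{a+1}=1$ has positive probability. So the distance two is sharp in both parts (a) and (c) of Theorem 2.3.

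The effect can be large. For the two states with anchors $-0.5$ and $0$ in [15], the choice $x=1/4$ shifts the means by only $0.125$, which (1) can accommodate. Frequencies of 25% and 75% at probe $a$ then produce identically distributed data.

## 4. Discussion

Common boundaries are not needed to separate batch effects from copy number differences. A minimum segment length is enough, and the required length is the same as for a single known bin. The cost of misalignment is local. Signals confined to the first or last two probes of a region may be artifacts, and the detectable difference grows like $1/\beta$ when few carriers extend well beyond the probe being tested.

These results have limits. The constants in Theorem 2.6 grow exponentially with $p$, so the test establishes a rate and is not yet a practical procedure. We have not run it on data. As in [15], intensities are independent given the profile, which excludes sample-specific intensity waves. Finally, for $\kappa>2$ and $p<2K-1$ we prove identifiability only under persistence. We do not know whether Theorem 2.3 holds for every $\pi$ throughout the range $p(\kappa-1)\ge2K-1$.

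## 5. Appendix

We use two operations on tensor identities. To *sum out* probe $s$ is to apply $(x_0,x_1)\mapsto x_0$ to its factor. To *annihilate $k$ at $s$* is to apply $(x_0,x_1)\mapsto x_1-\mu_{sk}x_0$, and annihilating $k'$ uses $\mu'_{sk}$ instead. By (2), neither annihilator vanishes on $v_{sl}$ or $v'_{sl}$ for $l\ne k$. The *words of* a measure are those to which it gives positive mass.

### 5.1. Proof of Theorem 2.3

We may take $p=2K-1$. We remove probes from left to right. A removal can leave a segment that is one probe too short, and the induction must allow for this.

A *configuration at $(a,k,D)$* consists of an index $a\le T+1$, a state $k$, a set $D$ of other states, and two finite nonnegative measures $\nu,\nu'$ on words indexed by $[a,T]$, subject to three conditions.

1. $M(\nu)=M'(\nu')$.
2. Each word of either measure consists of $j\ge0$ letters $k$, followed by zero or more segments, the first of which has a state $\ell\ne k$. These segments have length at least $p$, except that the first may have length $p-1$ when $j=0$ and $\ell\in D$.
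3. If $l\in D$, then $a+p-2\le T$ and $\mu_{sl}=\mu'_{sl}$ for $a\le s\le a+p-2$.

Patterns, boundaries and interior probes are computed after placing the letter $k$ at position $a-1$. The definition is symmetric in the two parameters.

**Claim.** *Under (2), the measures of every configuration have a coupling all of whose pairs $(z,z')$ satisfy the following.*

- **(P1)** *The patterns agree, and corresponding boundaries differ by at most $2$.*
- **(P2)** *If one word has $j=0$ and $\ell\in D$, the other has $j\le1$.*
- **(P3)** *$z_s=z'_s$ at every $s\ge a$ where $\mu_{sl}=\mu'_{sl}$ for all $l$.*
- **(P4)** *$\mu_{s,z_s}=\mu'_{s,z_s}$ at every $s\ge a$ that is interior to $z$.*

We use downward induction on $a$. The two total masses agree by condition 1. The case $a=T+1$ is therefore trivial, and we may assume that the masses are positive.

In each step we split $(\nu,\nu')$ into pairs of measures that become configurations after their first one or two letters are deleted. A coupling of the shortened words lifts to the original words by drawing the deleted letters from their conditional laws.

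**Case A: $\mu_{ak}=\mu'_{ak}$.**

For $l\ne k$, let $\nu_l,\nu'_l$ be the parts of $\nu,\nu'$ with letter $l$ at $a$. Let $R_l,R'_l$ be $M(\nu_l),M'(\nu'_l)$ with probe $a$ summed out. Annihilating $k$ at $a$ gives

$$\sum_{l\ne k}(\mu_{al}-\mu_{ak})R_l=\sum_{l\ne k}(\mu'_{al}-\mu_{ak})R'_l .$$

The words of $\nu_l$ and $\nu'_l$, if there are any, equal $l$ on $[a+1,a+p-2]$. This interval has $2K-3$ probes, so Lemma 2.1 separates the identity by state:

$$R'_l=c_lR_l,\qquad c_l=\frac{\mu_{al}-\mu_{ak}}{\mu'_{al}-\mu_{ak}}>0. \tag{4}$$

Let $D^+=\{l\ne k:c_l\ne1,\ \nu_l\ne0\}$. By condition 3, $D^+\cap D=\emptyset$. Hence for $l\in D^+$ the words of $\nu_l$ and $\nu'_l$ equal $l$ on all of $[a,a+p-1]$. Comparing masses and first moments in (4) gives

$$\mu_{sl}=\mu'_{sl}\qquad(l\in D^+,\ a+1\le s\le a+p-1). \tag{5}$$

For each $l\ne k$, split off the pair

$$\big(\min(1,c_l)\,\nu_l,\ \min(1,1/c_l)\,\nu'_l\big).$$

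By (4), deleting probe $a$ makes this a configuration at $(a+1,l,\emptyset)$. Both words in a lifted pair enter state $l$ at $a$, so (P1)–(P4) follow from the induction hypothesis.

What remains of $(\nu,\nu')$ consists of words that begin with $k$ or with a state in $D^+$. After deleting probe $a$, it is a configuration at $(a+1,k,D^+)$. Condition 1 follows by subtraction, condition 2 is immediate, and condition 3 is (5).

Restoring the deleted letter does not change the pattern. It changes the boundaries only when that letter lies in $D^+$, and then it moves the first boundary from $a+1$ to $a$. In this situation, (P2) for the shortened words puts the partner's first boundary in $[a,a+2]$. This proves (P1).

Property (P2) is vacuous here, because no remaining word begins with a state in $D$. If all means agree at $a$, then $D^+=\emptyset$ and both words begin with $k$, which proves (P3).

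For (P4), probe $a$ can be interior only if $z_a=k$, and the means then agree by the assumption of Case A. A later probe that is interior to $z$ is also interior to the shortened word, except possibly for $a+2$ when $z_a\in D^+$. That probe is covered by (5).

**Case B: $\mu_{ak}\ne\mu'_{ak}$.**

We show that every word must leave state $k$ within two probes. Some word of $\nu$ or $\nu'$ has $j=0$, since otherwise the first moments at $a$ would differ. Put

$$I=\begin{cases}[a+2,\ a+p-1],&D=\emptyset,\\ [a+2,\ a+p-2],&D\ne\emptyset.\end{cases}$$

Then $a+1\le T$ and $I\subset[1,T]$. If $K=2$ and $D\ne\emptyset$, there is only one state $l\ne k$. In that case put $\nu_l=\nu$ and $\nu'_l=\nu'$, and go directly to Step 4.

In all other cases $|I|\ge K-1$, and every word with $j\le2$ equals its state $\ell$ throughout $I$. The tensors $l^I,l'^I$ with $l\ne k$ have at most $|I|+1$ distinct members, because $l^I=l'^I$ for $l\in D$. So Lemma 2.1 applies to them.

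*Step 1.* Annihilate $k'$ at $a$ and $k$ at $a+1$, and sum out the other probes outside $I$. Only the words of $\nu$ with $j\le1$ and the words of $\nu'$ with $j=0$ contribute. If $l'^I\ne l^I$, the coefficient of $l'^I$ is

$$\nu'(j=0,\ \ell=l)\,(\mu'_{al}-\mu'_{ak})(\mu'_{a+1,l}-\mu_{a+1,k}),$$

and it must vanish. Thus $l'^I=l^I$ whenever a word of $\nu'$ begins with $l\ne k$.

*Step 2.* Let $I_0$ consist of the first $K-1$ probes of $I$. Return to condition 1, annihilate $k'$ at $a$, and sum out the other probes outside $I_0$.

The words of $\nu'$ with $j\ge1$ vanish. By Step 1, those with $j=0$ contribute an element of $\operatorname{span}\{l^{I_0}:l\ne k\}$. So do the words of $\nu$ with $j\le2$. The words of $\nu$ with $j\ge3$ contribute $(\mu_{ak}-\mu'_{ak})M(\lambda)$, where $\lambda$ is supported on words of the form in Lemma 2.2. That lemma forces $\lambda=0$. Hence every word of $\nu$ has $j\le2$, and by symmetry so does every word of $\nu'$.

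*Step 3.* All words are now constant on $I$. Let $\nu_l,\nu'_l$ be the parts with $\ell=l$. Lemma 2.1 gives $M(\nu_l)=M'(\nu'_l)$ for each $l\ne k$.

*Step 4.* Let $l\in D$. In the identity $M(\nu_l)=M'(\nu'_l)$, annihilate $k'$ at $a$ and $l$ at $a+1$, and sum out the rest. Since $\mu_{a+1,l}=\mu'_{a+1,l}$, all words with $j\le1$ vanish. The other words of $\nu'_l$ vanish at $a$. What remains is a nonzero multiple of $\nu_l(j\ge2)$, so this mass is zero. By symmetry $\nu'_l(j\ge2)=0$.

*Step 5.* Sum out probe $a$ in each identity $M(\nu_l)=M'(\nu'_l)$. If all means agree at $a+1$, split the identity further according to the letter at $a+1$. This is possible because that letter is $k$ or $l$, and $v_{a+1,k},v_{a+1,l}$ are linearly independent.

After deleting probes $a$ and $a+1$, every resulting pair of measures is a configuration at $(a+2,l,\emptyset)$. In a lifted pair, both words move from $k$ to $l$ at a boundary in $[a,a+2]$, and their later boundaries are those of the shortened words. This gives (P1), and Step 4 gives (P2). Property (P3) is vacuous at $a$ and holds at $a+1$ by the last splitting. Neither $a$ nor $a+1$ is interior, so (P4) is inherited. The claim is proved.

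**Conclusion.** Whenever $\alpha_{tk}=0$, replace $F_{tk}$ by $F'_{tk}$. This does not change the law of $X$.

All profiles are constant on $[1,p]$, and $p+1=2K$. Lemma 2.1 therefore splits $M(\pi)=M'(\pi')$ according to the first state $k$. Each part is a configuration at $(1,k,\emptyset)$, and the sum of their couplings satisfies (a).

By (P4), $\mu_{tk}=\mu'_{tk}$ whenever $k$ passes through $t$. All means therefore agree at a regular probe, and (P3) gives (b).

For (c), let $h$ be bounded and measurable, and replace $X_t$ by $X_t+\epsilon h(X_t)$. For small $\epsilon>0$, condition (2) and the equality of laws still hold. Applying (P4) again gives

$$\mu_{tk}+\epsilon\int h\,dF_{tk}=\mu'_{tk}+\epsilon\int h\,dF'_{tk}.$$

Since $\mu_{tk}=\mu'_{tk}$ and $h$ is arbitrary, $F_{tk}=F'_{tk}$. ∎

### 5.2. Proof of Theorem 2.5

Put $r=\kappa-1$, $q=\lceil(K-1)/r\rceil$ and $\delta=\|m_t(\theta)-m_t(\theta')\|_\infty$. Since $(2q-2)r<2K-2<pr$, we have

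$$2q-1\le p. \tag{6}$$

A *statistic on $I$* is a linear function $Q$ of $\bigotimes_{s\in I}\psi(X_s)$. We call it *bounded* if its coefficients are at most $C$ in absolute value. Write $Q(z)$ and $Q'(z)$ for its conditional means given $Z=z$ under $\theta$ and $\theta'$. These multiply for statistics on disjoint sets of probes. The two expectations of a bounded statistic on a subset of $[t-4p,t+4p]$ differ by at most $C\delta$. The whole argument depends on the parameters only through $(\pi,v)$ and $(\pi',v')$.

Take one vector from $A_k$ and at most $r$ vectors from other sets, one per set. By compactness, some linear function with bounded coefficients equals $1$ on the first vector and vanishes on the others. To describe products of such factors, give each probe $r$ *slots*. Writing $l$ or $l'$ in a slot of probe $s$ means that the factor at $s$ vanishes on $v_{sl}$ or $v'_{sl}$, respectively. A factor is *normalized on $k$* if it equals $1$ on $v_{sk}$.

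*Step 1: indicators of boundaries.* For $i\ne l$, there is a bounded statistic $Q_b^{il}$ on $[b-q,b+q-1]$ such that

$$Q_b^{il}(z)=\mathbf 1\{z_{b-1}=i,\ z_b=l\}\qquad(z\in\mathcal Z_p).$$

Write $l$ in one slot of probe $b-1$ and $i$ in one slot of probe $b$. Fill the other slots from left to right by cycling through the remaining $K-2$ states, if there are any. Normalize the factors on $i$ before $b$, and on $l$ from $b$ onward.

Suppose that a segment in one of the remaining states contains $b-1$ or $b$. If it lies inside the window, it covers at least $pr-2\ge K-2$ consecutive cyclic slots. Otherwise it covers one half of the window, and hence at least $qr-1\ge K-2$ such slots. In both cases the product vanishes.

A nonzero value therefore requires $z_{b-1}=i$ and $z_b=l$. The minimum segment length then fixes $z$ on the window, and the value is $1$.

*Step 2: indicators of states.* There is a bounded statistic $U$ on $[u-q+1,u+2q-2]$ such that $U(z)=\mathbf 1\{z_u=k\}$ on $\mathcal Z_p$. By reflection, there is also one on $[u-2q+2,u+q-1]$.

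Let $U_0$ be a product on $[u,u+q-1]$, normalized on $k$, whose slots contain all the other states. It has the required value when $z$ is constant on this interval. Otherwise $z$ has exactly one boundary $b\in[u+1,u+q-1]$, and the error $U_0(z)-\mathbf 1\{z_u=k\}$ is a bounded number $e(b,z_{b-1},z_b)$. Take

$$U=U_0-\sum_{b=u+1}^{u+q-1}\ \sum_{i\ne l}e(b,i,l)\,Q_b^{il}.$$

*Step 3: one statistic for both parameters.* Fix $u$ with $|u-t|\le p$, a state $k$, and a set $S$ of $r-1$ other states. List the states other than $k$ as $l_1,\dots,l_{K-1}$, with those of $S$ first.

Give probe $u$ only $r-1$ slots. Fill the slots of $[u-p+1,u+p-1]$ with the periodic sequence whose period is

$$l_1,\dots,l_{K-1},\ l'_1,\dots,l'_{K-1},$$

shifted so that probe $u$ receives the unprimed symbols of $S$. Continue the sequence through $q$ further probes on each side, omitting the primed symbols there. Since $r\le K-1$, the symbols within a probe refer to distinct states. Let $\Phi$ be the product of the corresponding factors, normalized on $k$, over all these probes except $u$.

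Put $w=p+2q-1\le2p$. Step 2 gives statistics $U^\pm$ for the events $\{z_{u\pm w}=k\}$ that lie just outside the filled probes. Set $\Psi=U^-\Phi U^+$. By (6), this is a bounded statistic on $[u-3p,u+3p]\setminus\{u\}$. It has two properties.

- **(i)** $\Psi'(z)=0$ unless $z_u=k$, and $\Psi(z)=0$ unless $z_u\in S\cup\{k\}$.
- **(ii)** If $z_u=k$, then $\Psi(z)=\mathbf 1\{z\text{ equals }k\text{ on }[u-w,u+w]\}$.

For (i), the segment through $u$ contains $p$ consecutive probes that include $u$. They carry $pr-1\ge2K-2$ consecutive slots, hence every symbol. The only symbols lost by leaving out the factor at $u$ are the unprimed symbols of $S$.

For (ii), the value is $1$ if $z$ equals $k$ on the stated interval, and it is $0$ if $z_{u-w}\ne k$ or $z_{u+w}\ne k$. In the remaining case, a whole segment in a state $l\ne k$ lies strictly between $u$ and one endpoint, say $u+w$.

By (6) this segment has length at least $2q-1$, so it starts no later than $u+p$, the first of the $q$ further probes. Either it covers all $q$ of them, or it lies within the filled probes and covers at least $pr$ consecutive slots. In both cases it meets the symbol $l$, because omitting primed symbols only shortens the gaps between occurrences of $l$. Thus $\Phi(z)=0$.

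*Step 4: the intensity parameters.* By (i) and (ii),

$$E_\theta[\Psi\,\psi(X_u)]\in\rho\,v_{uk}+\operatorname{span}\{v_{ul}:l\in S\},\qquad E_{\theta'}[\Psi\,\psi(X_u)]=\rho' v'_{uk},$$

where $\rho\ge\rho_{uk}$ and $\rho'$ is a real number. The two expectations differ by at most $C\delta$.

Choose a set $S^*$ of $r$ states other than $k$. The vectors $v_{uk}$ and $v_{ul}$, $l\in S^*$, form a uniformly well-conditioned basis of $\mathbb R^\kappa$. Write

$$v'_{uk}=\xi_kv_{uk}+\sum_{l\in S^*}\xi_lv_{ul}.$$

The coefficients are bounded, and they sum to $1$ because all first coordinates equal $1$. Taking $S=S^*\setminus\{l\}$ gives $|\rho-\rho'\xi_k|\le C\delta$ and $|\rho'\xi_l|\le C\delta$. Consequently

$$\rho|\xi_l|\le|\rho-\rho'\xi_k|\,|\xi_l|+|\xi_k|\,|\rho'\xi_l|\le C\delta.$$

Since $v'_{uk}-v_{uk}=\sum_{l\in S^*}\xi_l(v_{ul}-v_{uk})$, we obtain

$$\rho_{uk}\,\|v_{uk}-v'_{uk}\|\le C\delta\qquad(|u-t|\le p). \tag{7}$$

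*Step 5: the frequencies.* Apply Step 2 to the primed parameter. It gives a bounded statistic $U$ on $[t-p,t+p]$ with $U'(z)=\mathbf 1\{z_t=k\}$. Thus $|E_\theta U-\alpha'_{tk}|\le C\delta$. By multilinearity,

$$|U(z)-U'(z)|\le C\sum_{|u-t|\le p}\|v_{u,z_u}-v'_{u,z_u}\|.$$

Averaging over $\pi$ yields

$$|\alpha_{tk}-\alpha'_{tk}|\le C\delta+C\sum_{|u-t|\le p}\sum_l\alpha_{ul}\,\|v_{ul}-v'_{ul}\|.$$

Persistence gives $\alpha_{ul}\le\rho_{ul}/\beta$, and (7) completes the proof. ∎

### 5.3. Proof of Theorem 2.6

If $N<n_0$, part (a) is trivial and part (b) is vacuous for large enough $C'$. Assume $N\ge n_0$.

By conditional independence, each of the $\kappa^{8p+1}$ entries of $\bigotimes_{|s-t|\le4p}\psi(X_s)$ has second moment at most $B^{8p+1}$. Each block contains at least $N/(2n_0)$ samples. By Chebyshev's inequality, a block mean is more than $\varepsilon$ from its expectation with probability at most $1/4$. By Hoeffding's inequality, the same event for the median has probability at most $e^{-n_0/8}$.

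A union bound shows that, with probability at least $1-\gamma$, all estimates in both groups are within $\varepsilon$ of their targets. On this event $\alpha_t^d\in\mathcal C_t^d$ and $\alpha_t^c\in\mathcal C_t^c$ for all $t$, which proves (a).

If both groups are $\beta$-persistent at $t$, Theorem 2.5 places each of the two sets within $2C\varepsilon/\beta$ of its true frequency vector. They are disjoint when $\|\alpha_t^d-\alpha_t^c\|_\infty>4C\varepsilon/\beta$. Since $n_0\le C\log(T/\gamma)$, this proves (b). ∎

### 5.4. Proof of Theorem 2.7

We use the standard second-moment method. By symmetry, let the cases be the smaller group. Cut the chromosome into $G=\lfloor T/(8p+2)\rfloor\ge2$ tiles, each of length between $8p+2$ and $16p+4$. The profiles in different tiles are independent.

In a tile, let $a$ be the $(4p+1)$-th probe, and use the intensities of $\theta_x$ from Section 3. The profile is constantly 1 with probability $\beta$ and constantly 2 with probability $\beta$. Otherwise it is drawn as in Section 3. All segments have length at least $4p$, and the parameter is $\beta$-persistent at $a$.

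Let $P_x$ be the law of the intensities in the tile, and take $0<x\le x_0$. By Section 3, the nonconstant profiles make the same contribution to $P_x$ and $P_{-x}$. Their point probabilities therefore differ by at most $C\beta x$. All point probabilities are also bounded below by a positive constant. Hence

$$\chi^2(P_x,P_{-x})\le C_0\beta^2x^2.$$

Under the null parameter, both groups use $-x$ in every tile. Under alternative $g$, the cases use $+x$ in tile $g$ and nothing else changes. At probe $a$ of that tile, the frequencies of state 2 differ by $2x(1-2\beta)\ge x$.

Under the null, the likelihood ratios of different alternatives are independent and have mean $1$. The chi-square divergence of their uniform mixture from the null is therefore at most $G^{-1}\exp(C_0N\beta^2x^2)$. With

$$x=\min\Big\{x_0,\ \frac1\beta\sqrt{\frac{\log G}{2C_0N}}\Big\},$$

this is at most $G^{-1/2}$, so the total variation distance is at most $G^{-1/4}/2$. Under some alternative, the probability of rejecting anything is thus at most $\gamma+G^{-1/4}/2$. Since $G\ge cT$ and $\log G\ge c\log T$, the theorem follows. ∎

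### 5.5. Proofs of Lemmas 2.1 and 2.2

For Lemma 2.1, select one element, say $l^I$. If $l'^I\ne l^I$, annihilate $l'$ at a probe where the two means differ. Annihilate each of the other distinct elements at a probe of its own, and sum out any probes left over. There are enough probes by hypothesis. By (2), the resulting functional is nonzero on $l^I$ and zero on all the other elements. ∎

For Lemma 2.2, number the probes $1,\dots,K-1$. Given an ordering $\omega=(\omega_1,\dots,\omega_{K-1})$ of the states other than $k$, annihilate $\omega_s$ at probe $s$. After normalization, the value on a word $z$ is

$$f_\omega(z)=\prod_{s=1}^{K-1}\frac{\mu_{s,z_s}-\mu_{s,\omega_s}}{\mu_{sk}-\mu_{s,\omega_s}}.$$

This vanishes on every constant word with a letter other than $k$. It is therefore enough to find $\omega$ with $\int f_\omega\,d\lambda\ne0$.

The value on the constant word $k$ is $1$. Write $(i,l)$ for the word with $1\le i\le K-2$ letters $k$ followed by letters $l\ne k$. Its value is nonzero exactly when $l\in\{\omega_1,\dots,\omega_i\}$.

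First order the states so that $|\omega_s-k|$ is nondecreasing. If $l\in\{\omega_1,\dots,\omega_i\}$, no later $\omega_s$ lies between $k$ and $l$. By (2), all nonzero values are then positive. This ordering works unless it gives value zero to every word of $\lambda$.

In that case, choose a word $(i,l)$ of $\lambda$ with $i$ maximal for its state $l$. The position of $l$ in $\omega$ exceeds $i$. Move $l$ to position $i$, shifting the intervening states one place to the right. No other state moves to an earlier position, so the words of $\lambda$ ending in other states still have value zero. So do the words $(i',l)$ with $i'<i$. Only $(i,l)$ contributes, and the integral is nonzero. ∎

### 5.6. Proof of Proposition 2.4

The map

$$(\alpha,\mu)\longmapsto\Big(\sum_k\alpha_k\mu_k^j\Big)_{j=0}^{2K-1}$$

has a nonsingular Jacobian at $\alpha_k=1/K$, $\mu_k=\tau_k$. Up to column scaling, it is a confluent Vandermonde matrix. There is therefore a smooth curve through this point along which the moments of order at most $2K-2$ are constant and the last moment has nonzero derivative.

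The weights vary along this curve. Otherwise the moment equations for $1\le j\le K$ would give $\sum_k\dot\mu_k\tau_k^{j-1}=0$, and hence $\dot\mu=0$ as well.

Take two nearby points of the curve with different positive weights and with means satisfying (1). Cut the chromosome into blocks of $2K-2$ probes. Give each block an independent state with law $\alpha$, and use binary intensities with means $\mu_k$. The probability of any outcome in a block has the form $\sum_k\alpha_kf(\mu_k)$, where $f$ is a polynomial of degree at most $2K-2$. The two parameters therefore give the same law to $X$. ∎

The same construction shows that the condition in Theorem 2.5 is sharp, as it does for grouped samples in [14]. Use blocks of $p$ probes and $\operatorname{Binomial}(\kappa-1,\mu_k)$ intensities, with the $\mu_k$ in disjoint nondegenerate compact subintervals of $(0,1)$. With $\psi(x)=(1,x,\dots,x^{\kappa-1})$, this is a case of (3). The law of a block depends only on moments of order at most $p(\kappa-1)$, so the weights are not identified when $p(\kappa-1)\le2K-2$.
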